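\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}

\title{Real-Time Methods for Equality Constrained NMPC without Exponential Stability: Local Stability and the Worst-Case Number of Newton Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stability theory of real-time methods for nonlinear model predictive control (NMPC) is extended to problems whose exact feedback is not exponentially stabilizing. We regard smooth problems without inequality constraints that satisfy the standard terminal cost condition and whose stage cost is bounded below by a multiple of $\|x\|^{2m}+\|u\|^2$, for some integer $m\ge1$. They are discretized with exact integration on a sufficiently fine grid. The linearized system need not be stabilizable.

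For sufficiently short sampling times, we prove local asymptotic stability of the system-optimizer dynamics in two cases: single shooting with one iteration per sample of any Q-linearly convergent method, and multiple shooting with $\max\{1,\lceil\log_2m\rceil\}$ Newton steps per sample. This number is exact in the worst case. In particular, the exact-Hessian real-time iteration is stabilizing for $m\le2$, while for $m=3$ it can be unstable for every grid and every short sampling time.
\end{abstract}

\section{Introduction}

Nonlinear model predictive control (NMPC) defines a feedback through an optimal control problem that depends on the measured state. When there is no time to solve this problem at every sample, one can keep an approximate solution and update it while the system evolves. The best known method of this kind is the real-time iteration (RTI) \cite{Diehl02}, which applies one Newton-type step per sample to a multiple shooting discretization.

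Attractivity of the RTI was established in \cite{Diehl05}. Zanelli, Tran-Dinh and Diehl \cite{ZTD19} proved local asymptotic stability for one iteration of any Q-linearly convergent method, provided that the sampling time is short. They later included inequality constraints and constructed a Lyapunov function \cite{ZTD21}. Chen, Bullo and Dall'Anese \cite{CBD} obtained global results for contractive nominal loops, and Di Gregorio, Carnevale and Notarstefano \cite{DCN} included unmodeled fast dynamics. In \cite{ZTD19,ZTD21,CBD,DCN}, the exact feedback is assumed to be exponentially stabilizing. The analysis in \cite{LNK} starts from input-to-state stability, but it needs sufficiently many iterations, and its small-gain inequality requires a gain that is linearly bounded near zero.

Exponential stability is not part of the standard terminal cost conditions of NMPC \cite{RMD}. No smooth feedback achieves it if the linearized system is not stabilizable, and costs with higher powers of the state are a known tool for such systems \cite{MW}. With a cost of order $\|x\|^{2m}$, the existing argument breaks down. For a sampling time $T$, the optimizer lags behind the solution by $O(T\|x\|)$. This adds $O(T^2\|x\|^2)$ to the derivative of the Lyapunov function, which exceeds the guaranteed decrease near the origin whenever $m>1$.

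The present paper makes three contributions.
\begin{itemize}
\item Theorem~\ref{thm:general} extends the stability theorem of \cite{ZTD19} to every order $m$. It requires smoothness of order $m$ at the origin, a Lyapunov decrease that includes the planned inputs, and an optimizer in which errors in the other variables affect the planned inputs only at order $m$. For locally Lipschitz systems, the case $m=1$ contains the local stability results of \cite{ZTD19,ZTD21}.
\item Theorem~\ref{thm:nmpc} derives these hypotheses from the terminal cost condition, for smooth data, exact integration and fine grids. Single shooting needs one Q-linear iteration per sample for every $m$. For multiple shooting, $j\ge1$ Newton steps suffice if $2^j\ge m$.
\item Theorem~\ref{thm:lower} shows that $j$ Newton steps can fail as soon as $m>2^j$, even for analytic data. Thus the theorem of \cite{ZTD19} does not extend to $m>1$ for all Q-linearly convergent methods, nor even for all quadratically convergent ones.
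\end{itemize}

Several tools are borrowed. Lemma~\ref{lem:observer} combines Carleman linearization \cite{Carleman} with the use of Lie derivatives and observers to strengthen a Lyapunov function \cite{MN,Praly}. It produces a decrease that dominates the growth of the sampling error, a property that is assumed in the sampled-data analysis of \cite{NTC}. Stability margins of exact receding horizon control go back to \cite{MS}. Sampling times shorter than the grid step are studied in \cite{GN} for exact solutions and quadratically bounded costs. The effect of additional shooting variables on Newton's method is studied in \cite{AD}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the $L^2$ and $L^\infty$ norms of functions, $\mathcal B(x,r)$ for closed balls and $\mathbb I$ for the identity. Smooth means $C^\infty$. A function is of class $C^{m-1,1}$ if its derivatives of order $m-1$ are Lipschitz. The letter $C$ denotes a positive constant that may change from line to line.

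\section{Independent System and Optimizer Dynamics}

Let $\phi:\R^{n_x}\times\R^{n_u}\to\R^{n_x}$ be locally Lipschitz with $\phi(0,0)=0$. Let $\psi(t;x,u)$ be the solution of $\dot s=\phi(s,u)$, $s(0)=x$, for a constant input $u$. The optimal control problem is
\begin{equation}\label{eq:ocp}
\min_{s(\cdot),u(\cdot)}\ \int_0^{T_f}l(s,u)\,dt+V_f(s(T_f))
\quad\text{s.t.}\quad s(0)=x,\quad \dot s=\phi(s,u).
\end{equation}
Its \emph{multiple shooting} discretization on $N$ intervals of length $h=T_f/N$ is
\begin{equation}\label{eq:nlp}
\begin{aligned}
\min_{s_i,u_i}\quad&\sum_{i=0}^{N-1}\int_0^h l(\psi(t;s_i,u_i),u_i)\,dt+V_f(s_N)\\
\text{s.t.}\quad&s_0=x,\qquad s_{i+1}=\psi(h;s_i,u_i),\quad i=0,\dots,N-1.
\end{aligned}
\end{equation}
If $z$ collects the states, inputs and multipliers, the first-order conditions have the form $F(z)+Bx=0$. A \emph{Newton step} is the map
\[
z\mapsto z-F'(z)^{-1}(F(z)+Bx).
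\]
In \emph{single shooting}, the states are eliminated and $z=(u_0,\dots,u_{N-1})$.

In both cases, $\bar z(x)$ denotes the solution, $Pz=(u_0,\dots,u_{N-1})$ the planned inputs and $Mz=u_0$ the applied input. Until Section~\ref{sec:nmpc}, however, $\bar z$ can be any map and $M,P$ any matrices with
\[
\|Mz\|\le\|Pz\|\le\|z\|\qquad\text{for all }z\in\R^{n_z}.
\]

\subsection{System Dynamics}

Let $V$ be continuous and positive definite on an open neighborhood $D$ of the origin. Let $\bar V>0$ be such that $X:=\{x\in D:V(x)\le\bar V\}$ is compact. Fix an integer $m\ge1$ and a radius $r>0$.

\begin{assum}[Regularity]\label{as:reg}
The map $\bar z$ is continuous on $X$ and $\bar z(0)=0$. Near the origin, $\bar z$ and $\phi(\cdot,0)$ are of class $C^{m-1,1}$.
\end{assum}

Define
\[
\omega(x):=\|x\|^m+\|P\bar z(x)\|,\qquad
\dot V(x,u):=\liminf_{t\downarrow0}\frac{V(\psi(t;x,u))-V(x)}{t}.
\]

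\begin{assum}[Lyapunov Decrease]\label{as:lyap}
There exist $a,\mu>0$ such that, for all $x\in X$ and $z\in\mathcal B(\bar z(x),r)$,
\[
\dot V(x,Mz)\le-a\,\omega(x)^2+\mu\|P(z-\bar z(x))\|^2.
\]
\end{assum}

\subsection{Optimizer Dynamics}

The work carried out by the optimizer in one sample is described by a map $\varphi(x,z)$, which need not be continuous.

\begin{assum}[Contraction]\label{as:contr}
There exist $\hat\kappa\in[0,1)$ and $\gamma\ge0$ such that, for all $x\in X$ and $z\in\mathcal B(\bar z(x),r)$, the errors $e=z-\bar z(x)$ and $e'=\varphi(x,z)-\bar z(x)$ satisfy
\begin{subequations}
\begin{align}
\|e'\|&\le\hat\kappa\|e\|,\label{eq:qlin}\\
\|Pe'\|&\le\hat\kappa\|Pe\|+\gamma(\|x\|+\|e\|)^{m-1}\|e\|.\label{eq:leak}
\end{align}
\end{subequations}
\end{assum}

If $P=\mathbb I$ or $m=1$, then \eqref{eq:leak} follows from the Q-linear contraction \eqref{eq:qlin}.

\begin{rem}
Take $m=1$ and $P=\mathbb I$, so that $\omega(x)\le C\|x\|$. Dividing the second order growth condition of \cite{ZTD19} by $T$ and letting $T\to0$ gives Assumption~\ref{as:lyap}. In \cite{ZTD21}, the function $V_1=V^{1/q}$ is comparable to $\|x\|$, and Proposition~20 there gives $\dot V_1\le-V_1/C+C\|e\|$. By Young's inequality, $V_1^2$ satisfies Assumption~\ref{as:lyap}. Both papers have a Lipschitz map $\bar z$ and assume \eqref{eq:qlin}.
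\end{rem}

\section{System-Optimizer Dynamics}

\begin{defn}[System-Optimizer Dynamics]
For a sampling time $T>0$, the closed loop is
\begin{equation}\label{eq:loop}
x_+=\psi(T;x,Mz),\qquad z_+=\varphi(x_+,z).
\end{equation}
\end{defn}

\subsection{Perturbed Error Contraction}

The usual bound on the speed of $P\bar z(x(t))$ contains a term of order $\|x\|$. We replace it with a quantity that can be included in the Lyapunov decrease. Let $\mathcal U$ be the compact set of inputs $Mz$ with $z\in\mathcal B(\bar z(x),r)$ and $x\in X$.

\begin{lem}\label{lem:observer}
Let Assumption~\ref{as:reg} hold. There exist $c,\rho>0$ and a polynomial $Y\ge0$ with $Y(0)=0$ such that, on $X\times\mathcal U$,
\begin{equation}\label{eq:Y}
\nabla Y(x)^\top\phi(x,u)\le-Y(x)+c\,(\omega(x)^2+\|u\|^2).
\end{equation}
Moreover, $\bar z$ is Lipschitz on $\mathcal B(0,2\rho)\subset X$, and along solutions in this ball with $u\in\mathcal U$,
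\begin{equation}\label{eq:speed}
\Big\|\frac{d}{dt}P\bar z(x)\Big\|\le c\,\big(Y(x)^{1/2}+\omega(x)+\|u\|\big)
\quad\text{almost everywhere.}
\end{equation}
\end{lem}

\begin{proof}
Let $\mathcal P$ be the space of polynomials in $x$ of degree less than $m$ that vanish at the origin. For $g\in\mathcal P$, let $\mathcal Lg\in\mathcal P$ be the Taylor polynomial of degree $m-1$ of $\nabla g^\top\phi(\cdot,0)$. The map $\mathcal L$ is linear. By Taylor's theorem and compactness,
\[
\nabla g(x)^\top\phi(x,u)=\mathcal Lg(x)+O(\|x\|^m+\|u\|)\quad\text{on }X\times\mathcal U.
\]

Let $y_0$ be the Taylor polynomial of degree $m-1$ of $P\bar z$. Put $y_i=\mathcal L^iy_0$, componentwise, and $y=(y_0,\dots,y_{d-1})$ with $d=\max\{1,\dim\mathcal P\}$. By the Cayley--Hamilton theorem, $y_d$ is a linear combination of $y_0,\dots,y_{d-1}$. Along solutions, therefore,
\begin{equation}\label{eq:carleman}
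\dot y=\mathsf Ay+O(\|x\|^m+\|u\|),\qquad y_0=\mathsf Cy,
\end{equation}
where $\mathsf A$ is a block companion matrix and $(\mathsf A,\mathsf C)$ is observable.

Choose $\mathsf K$ such that all eigenvalues of $\mathsf A_0=\mathsf A-\mathsf K\mathsf C$ have real part less than $-1$. Choose $\mathsf P\succ0$ with $\mathsf A_0^\top\mathsf P+\mathsf P\mathsf A_0\preceq-2\mathsf P$, and set $Y=y^\top\mathsf Py$. Since $y_0=P\bar z+O(\|x\|^m)=O(\omega)$, we have $\dot y=\mathsf A_0y+O(\omega+\|u\|)$. Thus
\[
\dot Y\le-2Y+CY^{1/2}(\omega+\|u\|),
\]
and Young's inequality gives \eqref{eq:Y}.

Near the origin, the remainder $P\bar z-y_0$ has local Lipschitz constant $O(\|x\|^{m-1})$. Its time derivative is therefore $O(\|x\|^{m-1}(\|x\|+\|u\|))$. Together with \eqref{eq:carleman}, this gives \eqref{eq:speed}.
\end{proof}

For a pair $(x,z)$, write $u=Mz$, $x(t)=\psi(t;x,u)$ and $e(t)=z-\bar z(x(t))$. We call the pair \emph{admissible} if $x(t)\in X$ and $\|e(t)\|\le r$ on $[0,T]$. For a weight $\Lambda\ge1$, define
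\begin{gather*}
E(x,z):=\|P(z-\bar z(x))\|+\Lambda\|z-\bar z(x)\|^m,\\
\hat E:=\max_{t\in[0,T]}E(x(t),z),\qquad
S:=\Big(\frac1T\int_0^T(\omega^2+Y)(x(t))\,dt\Big)^{1/2}.
\end{gather*}
We abbreviate $E=E(x,z)$ and $E_+=E(x_+,z_+)$. Note that
\begin{equation}\label{eq:u}
\|u\|\le\|Pz\|\le\omega(x(t))+\hat E\qquad\text{for all }t\in[0,T].
\end{equation}

\begin{prop}\label{prop:error}
Let Assumptions~\ref{as:reg} and \ref{as:contr} hold and let $\kappa=(1+\hat\kappa)/2$. For each $\tau\in(0,1)$, there is a weight $\Lambda\ge1$ such that, for all sufficiently small $T$ and all admissible pairs,
\begin{equation}\label{eq:error}
\hat E\le E+\tau(S+\hat E),\qquad
\|x_+\|^m\le2(S+\hat E),\qquad
E_+\le\kappa\hat E+\tau(S+\hat E).
\end{equation}
\end{prop}

\begin{proof}
By Young's inequality, there is a constant $C_\tau$ with
\[
\gamma(\|x\|+\|e\|)^{m-1}\|e\|\le\tfrac\tau2\|x\|^m+C_\tau\|e\|^m.
\]
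Set $\Lambda=\max\{1,C_\tau/(\kappa-\hat\kappa)\}$. Assumption~\ref{as:contr} at $(x_+,z)$ then gives
\[
E_+\le\kappa\hat E+\tfrac\tau2\|x_+\|^m.
\]
Also, $\min_t\|x(t)\|^m\le S$. All three inequalities thus follow if the oscillations of $E(x(t),z)$ and $\|x(t)\|^m$ over $[0,T]$ are at most $\tau(S+\hat E)$.

Since $\phi$ is bounded on $X\times\mathcal U$, for small $T$ the arc $x(\cdot)$ either avoids $\mathcal B(0,\rho)$ or lies in $\mathcal B(0,2\rho)$. In the first case, $S\ge\rho^m$, while both oscillations tend to zero uniformly as $T\to0$, by uniform continuity of $\bar z$.

In the second case, $\bar z$ is Lipschitz along the arc, so $u$, $\dot x$ and $\dot e$ are $O(\|x(t)\|+\|e(t)\|)$. Hence the derivatives of $\|x(t)\|^m$ and $\|e(t)\|^m$ are
\[
O(\|x(t)\|^m+\|e(t)\|^m)=O(\omega+\hat E).
\]
By \eqref{eq:speed} and \eqref{eq:u}, the derivative of $\|Pe(t)\|$ is $O(Y^{1/2}+\omega+\hat E)$. By the Cauchy--Schwarz inequality, both oscillations are at most $C\Lambda T(S+\hat E)$, which suffices for small $T$.
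\end{proof}

\subsection{Perturbed Lyapunov Contraction}

\begin{prop}\label{prop:lyap}
Let Assumptions~\ref{as:reg} and \ref{as:lyap} hold, let $0<\delta\le a/(3c+1)$ and put $U=V+\delta Y$. For every admissible pair and every $t\in[0,T]$,
\begin{equation}\label{eq:U}
U(x_+)\le U(x(t))-\delta\int_t^T(\omega^2+Y)(x(t'))\,dt'+T(\mu+a)\hat E^2.
\end{equation}
\end{prop}

\begin{proof}
By \eqref{eq:Y} and \eqref{eq:u}, $\dot Y\le-Y+3c\,\omega^2+2c\hat E^2$. The lower right Dini derivative of the continuous function $U(x(\cdot))$ is therefore at most $-\delta(\omega^2+Y)+(\mu+a)\hat E^2$. This bound is continuous in time and can be integrated.
\end{proof}

\section{Asymptotic Stability Results}

\subsection{General Real-Time Methods}

\begin{thm}[Asymptotic Stability]\label{thm:general}
Let Assumptions~\ref{as:reg}, \ref{as:lyap} and \ref{as:contr} hold, and let $0<V_0<\bar V$ and $0<r_0<r$. There exist $T^*,\delta,\beta>0$ and $\Lambda\ge1$ such that, for every $T\in(0,T^*]$, the origin is asymptotically stable for \eqref{eq:loop}, with Lyapunov function
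\[
W(x,z)=V(x)+\delta Y(x)+T\beta E(x,z)^2.
\]
The region of attraction contains all pairs with $V(x)\le V_0$ and $\|z-\bar z(x)\|\le r_0$.

If, in addition, $V^q\le C\omega^2$ on $X$ for some $q\ge1$, there is $c_0>0$, independent of $T$, such that the nonzero trajectories starting at these pairs satisfy
\[
W_k\le e^{-c_0kT}W_0\quad(q=1),\qquad
W_k\le(W_0^{1-q}+c_0kT)^{-1/(q-1)}\quad(q>1).
\]
\end{thm}

\begin{proof}
\emph{Decrease.} Fix $V_1\in(V_0,\bar V)$. Choose $\delta$ as in Proposition~\ref{prop:lyap} and so small that $\delta Y\le(V_1-V_0)/2$ on $X$. Put $\beta=(\mu+a+2)/(1-\kappa^2)$. For $\tau\le1/2$, \eqref{eq:error} gives $S+\hat E\le2(S+E)$, and hence
\begin{equation}\label{eq:aux}
\hat E\le E+2\tau(S+E),\qquad E_+\le\kappa E+4\tau(S+E).
\end{equation}
With \eqref{eq:U} at $t=0$, we obtain
\[
\frac{W_+-W}{T}\le-\delta S^2+(\mu+a)\big(E+2\tau(S+E)\big)^2+\beta\big(\kappa E+4\tau(S+E)\big)^2-\beta E^2.
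\]
The right-hand side is a quadratic form in $(S,E)$ whose coefficients do not depend on $\Lambda$ or $T$. At $\tau=0$ it equals $-\delta S^2-2E^2$. We can therefore fix $\tau>0$, and then $\Lambda$, such that
\begin{equation}\label{eq:W}
W_+-W\le-T\big(\tfrac\delta2S^2+E^2\big)
\end{equation}
for all small $T$ and all admissible pairs.

\emph{Invariance.} Let
\[
\Sigma:=\{(x,z):x\in X,\ \|z-\bar z(x)\|\le r_0,\ W(x,z)\le V_1\}.
\]
For small $T$, this set contains the pairs in the statement, because $E\le r_0+\Lambda r_0^m$ for them. The set $\{V\le V_1\}$ is compact and lies in the interior of $X$. For small $T$, every arc starting in $\Sigma$ thus stays in $X$ and satisfies
\[
\|\bar z(x(t))-\bar z(x)\|\le\min\{r-r_0,(1-\hat\kappa)r_0\}.
\]
Every pair in $\Sigma$ is then admissible, and $\|z_+-\bar z(x_+)\|\le\hat\kappa(2-\hat\kappa)r_0\le r_0$. By \eqref{eq:W}, $\Sigma$ is invariant.

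\emph{Stability and attractivity.} The function $W$ is continuous, positive definite and nonincreasing on the compact neighborhood $\Sigma$ of the origin, which proves stability. Summing \eqref{eq:W} shows that $S_k\to0$ and $E_k\to0$. Since $\|x_{k+1}\|^m\le4(S_k+E_k)$, we obtain $x_k\to0$ and then $z_k\to0$.

\emph{Rates.} Let $T^*\le1$. Since $Y$ is bounded on $X$, we have $U^q\le C(\omega^2+Y)$. Apply \eqref{eq:U} at a time $t$ with $(\omega^2+Y)(x(t))\le S^2$. By \eqref{eq:aux} and boundedness of $S$ and $E$, it follows that $W_+^q\le C(S^2+E^2)$. Hence \eqref{eq:W} gives
\[
W_++c_1TW_+^q\le W
\]
for some $c_1>0$ independent of $T$. This settles the case $q=1$. For $q>1$ and $W_+>0$, boundedness of $TW_+^{q-1}$ yields
\[
W^{1-q}\le W_+^{1-q}(1+c_1TW_+^{q-1})^{1-q}\le W_+^{1-q}-c_0T,
\]
and the claim follows by summation.
\end{proof}

\subsection{NMPC with a Terminal Cost}\label{sec:nmpc}

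In \cite{ZTD19}, conditions on the problem data that imply the Lyapunov hypotheses were left for future work. We now derive Assumptions~\ref{as:reg} and \ref{as:lyap} from the usual terminal cost condition.

\begin{assum}[Problem of Order $m$]\label{as:nmpc}
The functions $\phi$, $l$ and $V_f$ are smooth near the origin and vanish at the origin. There exist $a_0>0$ and a locally Lipschitz feedback $k_f$ with $k_f(0)=0$ such that, near the origin,
\begin{gather*}
V_f(x)\ge0,\qquad l(x,u)\ge a_0(\|x\|^{2m}+\|u\|^2),\\
\nabla V_f(x)^\top\phi(x,k_f(x))+l(x,k_f(x))\le0.
\end{gather*}
\end{assum}

Under this assumption, the single shooting objective at $x=0$ is at least $a_0h\|z\|^2$ and vanishes at $z=0$, so its Hessian there is positive definite. This is also the reduced Hessian of \eqref{eq:nlp}, whose constraints have linearly independent gradients. Hence $F'(0)$ is invertible. For every $N$, both discretizations thus have a locally unique smooth solution branch $\bar z$ with $\bar z(0)=0$, and their planned inputs agree. In particular, Assumption~\ref{as:reg} holds locally.

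The standard decrease of the optimal value involves only the applied input. The next result provides a decrease that dominates all planned inputs.

\begin{prop}\label{prop:nmpc}
Let Assumption~\ref{as:nmpc} hold. There exist a smooth positive definite function $V$ near the origin and an integer $N_0$ such that, for each $N\ge N_0$, both discretizations satisfy Assumption~\ref{as:lyap} for all sufficiently small $\bar V$ and $r$.
\end{prop}

\begin{proof}
All estimates are local. The neighborhoods may depend on $N$, but the constants $C$ do not.

\emph{Step 1: the continuous-time solution.} Let $J(x,u)$ be the objective of \eqref{eq:ocp}, for $(x,u)$ near the origin of $\R^{n_x}\times L^\infty$. Let $H=l+\lambda^\top\phi$, and let the adjoint solve $\dot\lambda=-\nabla_sH$ with $\lambda(T_f)=\nabla V_f(s(T_f))$. The $L^2$ gradient of $J(x,\cdot)$ is $G(x,u)=\nabla_uH(s,u,\lambda)$, a smooth map into $L^\infty$. Its derivative is
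\[
D_uG(x,u)=\nabla^2_{uu}H+\mathcal K(x,u),
\]
where the first term acts pointwise and $\mathcal K$ collects the variations of $s$ and $\lambda$. By Gronwall's inequality, $\mathcal K(x,u)$ is bounded from $L^2$ to $L^\infty$ and depends continuously on $(x,u)$ in that operator norm.

Since $J(0,u)\ge a_0\|u\|_2^2$ and $J(0,0)=0$, we have $G(0,0)=0$ and $D_uG(0,0)\succeq2a_0\mathbb I$ on $L^2$. Also, $R:=\nabla_{uu}^2l(0,0)\succeq2a_0\mathbb I$. On a small ball, the differences $w=u-u'$ and $\Delta=G(x,u)-G(x,u')$ therefore satisfy
\begin{equation}\label{eq:G}
\langle\Delta,w\rangle\ge a_0\|w\|_2^2,\quad
\|\Delta\|_2\le C\|w\|_2,\quad
\|\Delta-Rw\|_\infty\le a_0\|w\|_\infty+C\|w\|_2.
\end{equation}
The operator $R+\mathcal K(0,0)$ is invertible on $L^2$. It is also invertible on $L^\infty$, because $\mathcal K$ maps into $L^\infty$. The implicit function theorem gives a smooth branch $x\mapsto u_x^*$ with $G(x,u_x^*)=0$ and $u_0^*=0$. By \eqref{eq:G}, $u_x^*$ minimizes $J(x,\cdot)$ on the ball.

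The equation $\nabla_uH=0$ has a smooth local solution $u=\upsilon(s,\lambda)$. The optimal pair $(s,\lambda)$ thus solves the Hamiltonian system of
\[
\mathcal H(s,\lambda)=H(s,\upsilon(s,\lambda),\lambda)
\]
with initial value $(x,\nabla V_c(x))$, where $V_c(x):=J(x,u_x^*)$. In particular, $u_x^*(t)$ is jointly smooth in $(t,x)$.

\emph{Step 2: the discretization error.} Put $\nu(x)=\|x\|^m+\|u_x^*\|_2$. Taylor expansion in $x$ shows that $u_x^*$ lies within $C^1$ distance $O(\|x\|^m)$ of a fixed finite-dimensional space of functions of $t$, spanned by the Taylor coefficients. All norms on that space are equivalent, so
\begin{equation}\label{eq:norms}
\|u_x^*\|_\infty+\|\dot u_x^*\|_\infty\le C\nu(x).
\end{equation}

Let $u_x^N$ be the step function with values $P\bar z(x)$, and let $\Pi$ denote averaging over the grid intervals. Set
\[
w=u_x^N-u_x^*,\qquad b=u_x^*-\Pi u_x^*,\qquad\Delta=G(x,u_x^N).
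\]
Then $\Pi\Delta=0$ and $\Pi w=w+b$. Hence $\langle\Delta,w\rangle=-\langle\Delta,b\rangle$, and \eqref{eq:G} gives $\|w\|_2\le C\|b\|_2$, as in C\'ea's lemma. Applying $\Pi$ to $\Delta-Rw$ gives
\[
2a_0\|w+b\|_\infty\le a_0\|w\|_\infty+C\|w\|_2.
\]
With \eqref{eq:norms}, we conclude that
\begin{equation}\label{eq:grid}
\|u_x^N-u_x^*\|_\infty\le C\|b\|_\infty\le Ch\,\nu(x).
\end{equation}

\emph{Step 3: planned and future inputs.} Let $k(x)=u_x^*(0)$, let $\chi_t$ be the flow of $\dot x=\phi(x,k(x))$, and define
\[
g(x)=-\nabla V_c(x)^\top\phi(x,k(x)),\qquad
\Gamma(x)=\int_0^{T_f}g(\chi_t(x))\,dt.
\]
Shifting $u_x^*$ by a small time $t$ and appending the feedback $k_f$ gives
\[
V_c(s(t))\le V_c(x)-\int_0^tl(s,u_x^*)\,dt'.
\]
Dividing by $t$ and letting $t\to0$ shows that
\[
g_0(x):=g(x)-l(x,k(x))=-\mathcal H(x,\nabla V_c(x))\ge0.
\]
A smooth nonnegative function $f$ with $f(0)=0$ satisfies $\|\nabla f\|^2\le Cf$ near the origin. This is Glaeser's inequality, obtained by evaluating $f$ at $x-\nabla f(x)/C$ for large $C$. Applied to $g$, $g_0$ and $l$, it yields
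\begin{equation}\label{eq:glaeser}
\|\nabla g(x)\|+\|\nabla g_0(x)\|+\|\nabla_ul(x,k(x))\|\le Cg(x)^{1/2}.
\end{equation}

Differentiating $g_0=-\mathcal H(x,\nabla V_c)$ shows that the pair $(s,\lambda)=(\chi_t(x),\nabla V_c(\chi_t(x)))$ solves
\[
\dot s=\nabla_\lambda\mathcal H,\qquad
\dot\lambda=-\nabla_s\mathcal H-\nabla g_0(s).
\]
It has the same initial value as the optimal pair. By Gronwall's inequality and \eqref{eq:glaeser},
\[
\|u_x^*(t)-k(\chi_t(x))\|\le C\,\Gamma(x)^{1/2}\quad\text{on }[0,T_f].
\]
Moreover, $g\ge a_0(\|x\|^{2m}+\|k\|^2)$ and $\|x\|\le C\|\chi_t(x)\|$ on $[0,T_f]$. Therefore
\begin{equation}\label{eq:nu}
\nu(x)^2\le C\,\Gamma(x).
\end{equation}

\emph{Step 4: the Lyapunov function.} Define
\[
V(x)=V_c(x)+\int_0^{T_f}V_c(\chi_t(x))\,dt.
\]
This function is smooth and positive definite, because $V_c$ is. Its derivative along $\chi_t$ is $-g-\Gamma$. From $V_c(\chi_t(x))=V_c(x)-\int_0^tg(\chi_{t'}(x))\,dt'$ and \eqref{eq:glaeser}, we obtain
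\[
\nabla V=(1+T_f)\nabla V_c+O(\Gamma^{1/2}).
\]
At $u=k(x)$, stationarity of $H$ gives $(\partial\phi/\partial u)^\top\nabla V_c=-\nabla_ul=O(g^{1/2})$. Taylor expansion in $u$ now yields
\begin{align*}
\nabla V^\top\phi(x,u)&\le-g-\Gamma+C(g+\Gamma)^{1/2}\|u-k(x)\|+C\|u-k(x)\|^2\\
&\le-\tfrac12\Gamma+C\|u-k(x)\|^2.
\end{align*}
By \eqref{eq:grid}, $\|Mz-k(x)\|\le\|P(z-\bar z(x))\|+Ch\nu(x)$. In view of \eqref{eq:nu}, for all sufficiently small $h$,
\[
\dot V(x,Mz)\le-\tfrac14\Gamma(x)+C\|P(z-\bar z(x))\|^2.
\]
Finally, \eqref{eq:norms}, \eqref{eq:grid} and \eqref{eq:nu} give $\omega^2\le CN\Gamma$. It remains to take for $D$ a small open ball, and $\bar V$ below the minimum of $V$ on its boundary.
\end{proof}

\begin{thm}[Stability of Real-Time NMPC]\label{thm:nmpc}
Let Assumption~\ref{as:nmpc} hold and let $N\ge N_0$. Suppose that one of the following methods is used:
\begin{itemize}
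\item[(a)] single shooting, with an optimizer that satisfies \eqref{eq:qlin} for some $\hat\kappa<1$ and all $(x,z)$ near the origin;
\item[(b)] multiple shooting, with $j\ge1$ Newton steps per sample, where $2^j\ge m$.
\end{itemize}
Then the origin is asymptotically stable for \eqref{eq:loop} for all sufficiently small $T$. The region of attraction contains a neighborhood of the origin that does not depend on $T$.
\end{thm}

\begin{proof}
In case (a), $P=\mathbb I$, so \eqref{eq:leak} holds with $\gamma=0$. In case (b), invertibility of $F'(0)$ gives $\|e'\|\le C\|e\|^{2^j}$ for small $x$ and $e$. For small $r$, this implies \eqref{eq:qlin}, and also \eqref{eq:leak} because $2^j\ge m$. Proposition~\ref{prop:nmpc} and Theorem~\ref{thm:general} complete the proof.
\end{proof}

\section{Illustrative Examples}

\subsection{A System without a Stabilizable Linearization}

Regard the oscillator $\dot x_1=x_2$, $\dot x_2=-(1+u)x_1$. Since $|\frac{d}{dt}\log\|x\||\le|u|/2$, no nonzero trajectory decays exponentially if $u\to0$. The results of \cite{ZTD19,ZTD21,CBD,DCN} thus do not apply at the steady state $(x,u)=(0,0)$, whatever the cost. Choose
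\[
l=\tfrac1{16}\|x\|^4+u^2,\qquad
V_f=\|x\|^2+\tfrac18x_1x_2(x_1^2-x_2^2),\qquad k_f=x_1x_2.
\]
Differentiation gives
\[
\nabla V_f^\top\phi(x,k_f)+l(x,k_f)=-\tfrac1{16}\|x\|^4+O(\|x\|^6).
\]
Hence Assumption~\ref{as:nmpc} holds with $m=2$. By Theorem~\ref{thm:nmpc}, the RTI with one Newton step is locally asymptotically stabilizing for fine grids and short sampling times.

\subsection{Instability with Too Few Newton Steps}

Fix $j\ge1$ and put $n=2^j$ and $m=n+1$. The state is $x=(\zeta,p,v,w)\in\mathbb C\times\R^3\cong\R^5$ and the input is scalar. With
\[
\eta:=p+p^2+p^3-|\zeta|^2,
\]
the map $x\mapsto(\zeta,\eta,v,w)$ is an analytic diffeomorphism. Define the system and the costs by
\begin{equation}\label{eq:ex}
\begin{gathered}
\dot\zeta=(\ii+\tfrac12w^n-|\zeta|^n)\zeta,\qquad
\dot\eta=-\eta,\qquad\dot v=u-v,\qquad\dot w=u-w^{n+1},\\
l=u^2+|\zeta|^{2m}+w^{2m}+\eta^{2m}+(v-\eta)^{2m},\\
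V_f=(v-\eta)^2+\eta^2+|\zeta|^{n+2}+w^{n+2}.
\end{gathered}
\end{equation}
Problem \eqref{eq:nlp} is formulated in the coordinates $(\zeta,p,v,w)$. Since $|\zeta|^{n+2}w^n\le|\zeta|^{2m}+w^{2m}$, the feedback $k_f=0$ gives
\[
\dot V_f\le-2(v-\eta)^2-2\eta^2-\tfrac{n+2}2(|\zeta|^{2m}+w^{2m}).
\]
Thus Assumption~\ref{as:nmpc} holds with order $m=2^j+1$.

In this example, the rotation of $\zeta$ leaves an input bias of order $|\zeta|^n$ after $j$ Newton steps. The bias makes $|w|$ large compared with $|\zeta|$, which in turn makes $|\zeta|$ grow.

\begin{thm}[Instability]\label{thm:lower}
For problem \eqref{eq:ex}, multiple shooting with $j$ Newton steps per sample makes the origin of \eqref{eq:loop} unstable for every $T_f>0$, every $N\ge j$ and every $T\in(0,2\pi)$.
\end{thm}

\begin{proof}
\emph{Step 1: the exact feedback.} Put $\theta=e^{-h}$, $b_i=(1-\theta)\theta^{N-1-i}$ for $0\le i<N$, and
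\[
k_0=\frac{b_0}{h+\|b\|^2},\qquad k_1=k_0\theta^N.
\]
Both constants lie in $(0,1)$, because $b_0<h$. The single shooting objective is
\[
h\sum_iu_i^2+\Big(\theta^N(v-\eta)+\sum_ib_iu_i\Big)^2+\theta^{2N}\eta^2
\]
plus terms of order at least $n+2$. Hence
\begin{equation}\label{eq:exfeedback}
M\bar z(x)=-k_1(v-\eta)+O(\|x\|^{n+1}).
\end{equation}

\emph{Step 2: the Newton error.} One Newton step maps the error $e=z-\bar z(x)$ to
\begin{equation}\label{eq:newton}
Q(e)+O\big((\|x\|+\|e\|)\|e\|^2\big),\qquad
Q(e):=\tfrac12F'(0)^{-1}F''(0)[e,e].
\end{equation}
Thus $Q(e)$ is found by equating the linear part of $F$ at $Q(e)$ with its quadratic part at $e$. Up to terms of order three, the optimality conditions contain $s_0=x$ and the following equations, with a suitable sign convention for the multipliers:
\begin{align*}
\zeta_{i+1}&=e^{\ii h}\zeta_i,&
p_{i+1}&=\theta p_i+(1-\theta)(\theta p_i^2+|\zeta_i|^2),\\
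v_{i+1}&=\theta v_i+(1-\theta)u_i,&
0&=2hu_i+(1-\theta)\lambda_{i+1}^v+h\lambda_{i+1}^w,\\
\lambda_i^v&=\theta\lambda_{i+1}^v,&
\lambda_N^v&=2(v_N-p_N-p_N^2+|\zeta_N|^2),\\
\lambda_i^w&=\lambda_{i+1}^w,&\lambda_N^w&=0.
\end{align*}
Denote the components of $e$ by unprimed letters and those of $Q(e)$ by primed letters. We obtain
\begin{equation}\label{eq:Q1}
\zeta_i'=0,\qquad p_0'=0,\qquad
p_{i+1}'=\theta p_i'-(1-\theta)(\theta p_i^2+|\zeta_i|^2).
\end{equation}
With $d=p_N'-p_N^2+|\zeta_N|^2$, the other equations give $hu_i'=-b_i(v_N'-d)$ and $v_N'=\sum_ib_iu_i'$. Hence
\begin{equation}\label{eq:Q2}
MQ(e)=u_0'=k_0(p_N'-p_N^2+|\zeta_N|^2).
\end{equation}

For $\Delta\in\mathbb C$, let $\epsilon_0(\Delta)=\bar z'(0)(\Delta,0,0,0)$. Only the components $\zeta_i$ of this vector can be nonzero, and $|\zeta_i|=|\Delta|$. The cubic terms of the Lagrangian depend on $\zeta_i$ only through $|\zeta_i|^2$. Therefore $Q(\epsilon_0(\Delta))=|\Delta|^2\epsilon_1$ for a fixed vector $\epsilon_1$. With $\epsilon_{k+1}=Q(\epsilon_k)$, the $j$-th iterate is
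\[
Q^j(\epsilon_0(\Delta))=|\Delta|^n\epsilon_j.
\]
By \eqref{eq:Q1} and \eqref{eq:Q2}, $\epsilon_1$ has components $p_i=\theta^i-1$, and $M\epsilon_1=k_0\theta^N>0$. By induction, $\epsilon_k$ has $\zeta_i=0$ and $p_i\le0$ for all $i$, and $p_i<0$ for $i\ge k$. For $2\le j\le N$, \eqref{eq:Q2} then gives $M\epsilon_j<0$. In all cases, $M\epsilon_j\ne0$.

\emph{Step 3: the bias persists.} Define
\[
\bar e=|1-e^{\ii T}|^n\epsilon_j,\qquad
\sigma=\frac{M\bar e}{1+k_1}\ne0,\qquad
\varrho=(|\zeta|^2+w^2)^{1/2}.
\]
Regard closed-loop states with
\begin{equation}\label{eq:tube}
\eta=0,\qquad
\big\|e-|\zeta|^n\bar e\big\|\le C_1\varrho^{n+1},\qquad
\big|v-\sigma|\zeta|^n\big|\le C_2\varrho^{n+1}.
\end{equation}
We claim that, for suitable $C_1,C_2,\varrho_0>0$, these conditions are preserved in one step whenever $0<\varrho\le\varrho_0$.

Let $\varrho_0\max\{C_1,C_2\}\le1$. Then $e$, $v$ and $u$ are $O(\varrho^n)$ and $p=O(\varrho^2)$, with constants independent of $C_1$ and $C_2$. On $[0,T]$,
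\begin{equation}\label{eq:arc}
\zeta(t)=e^{\ii t}\zeta\,(1+O(\varrho^n)),\qquad w(t)=w+O(\varrho^n).
\end{equation}
Since $n\ge2$, it follows that $\varrho_+=\varrho(1+O(\varrho))$ and
\[
z-\bar z(x_+)=\epsilon_0\big((1-e^{\ii T})\zeta\big)+O(\varrho^2).
\]
By \eqref{eq:newton} and induction, the error after $k$ Newton steps is $Q^k$ of the leading term, plus $O(\varrho^{2^k+1})$. Thus $e_+=|\zeta|^n\bar e+O(\varrho^{n+1})$. By \eqref{eq:exfeedback},
\[
v_+=\alpha v+(1-e^{-T})Me+O(\varrho^{n+1}),\qquad
\alpha:=e^{-T}-(1-e^{-T})k_1.
\]
Here $|\alpha|<1$ and $(1-\alpha)\sigma=(1-e^{-T})M\bar e$. For some $C_0>0$ independent of $C_1$ and $C_2$, we thus have
\begin{align*}
\big\|e_+-|\zeta_+|^n\bar e\big\|&\le C_0\varrho^{n+1},\\
\big|v_+-\sigma|\zeta_+|^n\big|&\le(|\alpha|C_2+C_1+C_0)\varrho^{n+1}.
\end{align*}
The claim follows with $C_1=2C_0$, $C_2=4C_0/(1-|\alpha|)$ and $\varrho_0$ sufficiently small.

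Under \eqref{eq:tube}, the applied input is $u=\sigma|\zeta|^n+O(\varrho^{n+1})$, so that
\begin{equation}\label{eq:w}
w_+=w+T\sigma|\zeta|^n+O(\varrho^{n+1}).
\end{equation}

\emph{Step 4: escape.} Put $\tilde w=\operatorname{sign}(\sigma)w$ and suppose, in addition to \eqref{eq:tube}, that $\tilde w\ge2|\zeta|>0$. After decreasing $\varrho_0$, this condition is also preserved. Indeed, by \eqref{eq:arc}, the relative changes of $\tilde w$ and $|\zeta|$ on $[0,T]$ are $O(\varrho)$, which settles the case $\tilde w\ge3|\zeta|$. Otherwise $\varrho=O(|\zeta|)$, and \eqref{eq:arc} and \eqref{eq:w} give
\[
\tilde w_+-2|\zeta_+|\ge T|\sigma||\zeta|^n-C|\zeta|^{n+1}>0.
\]
In this region, $\frac12w(t)^n-|\zeta(t)|^n\ge\frac12|\zeta|^n$ on $[0,T]$ for small $\varrho_0$. Therefore
\[
|\zeta_+|\ge|\zeta|\exp(T|\zeta|^n/2).
\]
Every trajectory starting in the region eventually leaves $\{\varrho\le\varrho_0\}$. The region contains states arbitrarily close to the origin, which proves instability.
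\end{proof}

\begin{cor}
Fix $m\ge1$. Call $j\ge1$ sufficient if, for every problem satisfying Assumption~\ref{as:nmpc} and every sufficiently large $N$, multiple shooting with $j$ Newton steps per sample is locally asymptotically stabilizing for all sufficiently small $T$. The smallest sufficient number is $\max\{1,\lceil\log_2m\rceil\}$.
\end{cor}

\begin{proof}
If $2^j\ge m$, apply Theorem~\ref{thm:nmpc}. If $2^j<m$, problem \eqref{eq:ex} has order $2^j+1$ and hence also order $m$, so Theorem~\ref{thm:lower} applies.
\end{proof}

By Theorem~\ref{thm:nmpc}(a), the same problem \eqref{eq:ex} is locally stabilized, for fine grids and short sampling times, by one gradient step with a small step size on the single shooting objective.

\section{Conclusions and Outlook}

For smooth problems of finite order $m$ that satisfy the terminal cost condition, real-time methods can be locally asymptotically stabilizing without exponential stability of the exact loop. On fine grids and for short sampling times, single shooting needs one Q-linear iteration per sample. Multiple shooting needs exactly $\max\{1,\lceil\log_2m\rceil\}$ Newton steps in the worst case.

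The results for NMPC are local and assume exact integration, and the thresholds $N_0$ and $T^*$ are not given explicitly. The instability in Theorem~\ref{thm:lower} occurs in a neighborhood that depends on $T$, so it does not rule out practical stability. Theorem~\ref{thm:general} allows a nonsmooth solution map away from the origin. For $m>1$, changes of the active set at the steady state and the effect of integration errors remain open.

\end{document}
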